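# An Exact Characterization of Length Generalization in Linear RNNs and Hybrid Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Under an idealized learner, Linear RNNs (LRNNs) and Hybrid models are known to length generalize on every task in R-RASP, a logic of counters and finite monoids. That condition is only sufficient. We give a necessary and sufficient one: the task must have a program in Z-RASP, a language of integer arithmetic and linear scans. Z-RASP strictly contains R-RASP and contains all of uniform TC⁰. Over a finite alphabet, LRNNs and Hybrid models generalize on exactly the same tasks. With diagonal transitions the class is exactly uniform TC⁰. With low-rank transitions and $n^\alpha$ pause tokens, for any rational $\alpha>0$, it is exactly the TC⁰ closure of iterated matrix multiplication. In particular, the learner generalizes on copying, addition and multiplication, on which it had been predicted to fail.

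## 1 Introduction

Many recent language models combine attention with linear recurrences whose transitions are diagonal plus low rank (DPLR). A basic question is when such models, trained on short inputs, remain correct on long ones. Huang et al. (2025) studied it for Transformers through an idealized learner that minimizes a regularizer among models fitting all short inputs.

Anonymous (2026), henceforth *the source paper*, extends this learner to LRNNs and Hybrid models. Its main theorem guarantees generalization on R-RASP. It gives no converse, and it asks for stronger guarantees for Hybrid models over finite alphabets. Our contributions are as follows.

- We determine exactly the tasks on which LRNNs length generalize (Theorem 1).
- We show that adding softmax attention leaves this class unchanged (Theorem 2).
- We identify the class with a circuit class for diagonal models, and for DPLR models with pause tokens (Theorem 3). It follows that the source paper's communication bottleneck fails under its exact arithmetic (Corollary 1).

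| Models | Previous guarantee | Exact class |
|---|---|---|
| DPLR LRNNs | R-RASP | Z-RASP ⊇ R-RASP ∪ TC⁰ |
| DPLR Hybrids | R-RASP | Z-RASP |
| Either, with diagonal transitions | – | TC⁰ |
| Either, with $n^\alpha$ pause tokens | – | TC⁰[IMP] ⊇ PNC¹ |

Table 1: **Key results.** All circuit classes are DLOGTIME-uniform.

## 2 Background & Preliminaries

### 2.1 Sequence Model Architectures

A *task* is a map $f:\Sigma^+\to\Lambda$, with $\Sigma$ and $\Lambda$ finite. A model embeds its input and applies $L$ residual layers. It predicts the label with the largest logit at the last position, breaking ties in a fixed order. Each layer has $H$ heads, followed by a one-hidden-layer MLP with ReLU or Heaviside units.

We use the arithmetic of the source paper's Section 2.1. Parameters are multiples of $2^{-p}$, and intermediate computations are exact. Each head's output is rounded by $\mathrm{rd}(y)=2^{-p}\lfloor 2^py+\frac12\rfloor$.

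**DPLR Linear RNNs:** A recurrent head computes
$$S_t=(D_t-U_tV_t^\top)S_{t-1}+k_tv_t^\top,\qquad S_0=0,\qquad y_t=\mathrm{rd}(S_t^\top q_t).$$
Here $D_t$ is diagonal, and the number of columns of $U_t,V_t$ is the *rank*. The source paper leaves the coefficient maps open. Its proofs use unconstrained coefficients, and two of its three example architectures normalize the query. We therefore take all coefficients to be affine in the current activation, and let a head $\ell_2$-normalize $q_t$, with $0\mapsto0$. Remark 1 treats richer maps.

**Hybrid Models:** A Hybrid model may also have attention layers. On an input of length $n$, an attention head outputs
$$y_t=\mathrm{rd}\Big(\sum_{j\le t}n^{a_{tj}}Vx_j\Big/\sum_{j\le t}n^{a_{tj}}\Big),\qquad a_{tj}=x_j^\top K^\top Qx_t .$$
This is softmax with $\log n$ scaling. Through this scaling, every position depends on the total length.

For $0\le r\le\infty$, let $\Theta^R_r$ and $\Theta^H_r$ be the LRNNs and Hybrid models of rank at most $r$.

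### 2.2 Idealized Learning

We keep the source paper's regularizers. For LRNNs,
$$\mathfrak R=L+H+p+\textstyle\sum_W\|W\|_F,$$
where $W$ ranges over learned matrices and vectors. For Hybrids, $\mathfrak R$ adds to $L+H+p$ the following terms:

- Frobenius or Euclidean norms of the recurrent, MLP and embedding parameters;
- the operator norm of the unembedding;
- the maxima over heads of $\|K^\top Q\|_{op}$, $\|V\|_{op}$ and $\operatorname{rank}V$.

**Definition 1 (Inference Procedure).** Let $c_n$ be the infimum of $\mathfrak R$ over models in $\Theta$ that agree with $f$ up to length $n/2$. A *run* is a sequence of such models $\Pi_n$ with $\mathfrak R(\Pi_n)\le c_n+1/n$. The class $\Theta$ *generalizes on* $f$ if, in some run, $\Pi_n$ agrees with $f$ up to length $n$ for all large $n$.

### 2.3 Circuit Classes

We write TC⁰ both for languages and for functions with polynomially long output. Let $\mathrm{IMP}_k$ map a list of lists of $k\times k$ integer matrices to the list of their products. The class TC⁰[IMP] consists of the languages decided by a fixed composition of TC⁰ functions and maps $\mathrm{IMP}_k$. We use four published facts.

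- **(F1)** Let $N\ge2$ and $[N]=\{0,\dots,N-1\}$. The output bits of a TC⁰ function of relations on $[N]$, indexed by tuples over $[N]$, are definable in first-order logic with $+$, $\times$ and majority quantifiers (Barrington et al., 1990; Immerman, 1999).
- **(F2)** TC⁰ contains sorting, integer division, and iterated sums and products of integers and of univariate integer polynomials. It also contains the conversion to binary from residues modulo polynomially bounded primes (see Hesse et al., 2002).
- **(F3)** Roots of rational polynomials of fixed degree can be approximated to polynomially many bits in TC⁰ (Jeřábek, 2012).
- **(F4)** Every language in PNC¹, which contains NC¹, reduces in TC⁰ to a sign test on a product of integer matrices of fixed size (Caussinus et al., 1998). Hence PNC¹ ⊆ TC⁰[IMP].

## 3 Theoretical Results

### 3.1 Integer RASP

**Definition 2 (Z-RASP Programs).** A program is a finite list of operations from Table 2, each using only earlier ones. Their results are called *streams*. A stream assigns an integer $X(t)$ to each input prefix $w_1\cdots w_t$. A task is in Z-RASP if its label, coded as an integer, is a stream. The slice Z-RASP₁ allows only scalar scans ($k=1$).

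| Operation | Value at position $t$ |
|---|---|
| Initial | $[w_t=\sigma]$, or an integer constant |
| Arithmetic | $X\pm Y$, $\;XY$, $\;\lfloor X/\max(Y,1)\rfloor$ |
| Comparison | $[X\le Y]$ |
| Scan | the coordinates of $s(t)=M(t)s(t-1)+b(t)\in\mathbb Z^k$, with $s(0)=0$ |

Table 2: **Z-RASP operations.** In a scan, $k$ is fixed and the entries of $M$ and $b$ are streams.

A program performs a constant number of integer operations per token. Even so, it can evaluate polynomial-size circuits on everything it has computed so far.

**Proposition 1 (History).** *If $X_1,\dots,X_m$ are streams and $F$ is an integer-valued TC⁰ function, then*
$$t\mapsto F\big((X_i(s))_{i\le m,\;s\le t}\big)$$
*is a stream. Its program adds only pointwise operations and scalar scans.*

The proof is in Appendix A.1. As a consequence, streams can carry polynomial-size lists and tables, coded as integers.

### 3.2 DPLR LRNNs

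**Theorem 1 (Exact Length Generalization for LRNNs).** *Let $1\le r\le\infty$. For a task $f$, the following are equivalent.*

1. *$f\in$ Z-RASP.*
2. *Runs in $\Theta^R_r$ exist and have bounded regularizer. Moreover, there is an $N_0$ such that, in every run, each $\Pi_n$ with $n>N_0$ computes $f$ at all lengths.*
3. *$\Theta^R_r$ generalizes on $f$.*

*For $r=0$, the same holds with Z-RASP₁.*

*Proof.* By Lemmas 5, 7 and 8, the tasks computed by single models in $\Theta^R_r$ are exactly those in Z-RASP, or in Z-RASP₁ if $r=0$. By Lemma 9, models with bounded regularizer compute finitely many tasks.

Assume (1), and let $\Pi^*$ compute $f$. Runs then exist and satisfy $\mathfrak R(\Pi_n)\le\mathfrak R(\Pi^*)+1$. Each of the finitely many wrong tasks under this bound differs from $f$ on some input. Taking $N_0$ to be twice the greatest length of these inputs gives (2). Clearly (2) implies (3).

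Assume (3) holds for $n\ge n_0$. Then $\Pi_n$ is a candidate at stage $2n$, so
$$c_{2n}\le\mathfrak R(\Pi_n)\le c_n+1/n.$$
Summing along $n=2^jn_0$ gives $\mathfrak R(\Pi_n)\le c_{n_0}+2/n_0$ for all such $n$. One task therefore occurs infinitely often. It agrees with $f$ up to arbitrarily large lengths, so it equals $f$. Thus a single model computes $f$, which gives (1). ∎

### 3.3 Hybrid Models

**Theorem 2 (Exact Length Generalization for Hybrids).** *Theorem 1 holds with $\Theta^H_r$ in place of $\Theta^R_r$. In particular, Hybrid models of unrestricted rank generalize on exactly the same tasks as LRNNs of rank one.*

*Proof.* Every LRNN is a Hybrid model, and Lemmas 7–9 cover Hybrid models. So the proof of Theorem 1 applies unchanged. ∎

Two obstacles are handled in those lemmas. Attention weights can be doubly exponential, yet their average must be rounded exactly. Also, a recurrence placed after attention depends on the final length $n$, which a causal LRNN does not know. We run that recurrence for all relevant $n$ at once, inside a single scan.

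**Remark 1.** Lemma 7 also covers convolutions, layer normalization and nonlinear gates, when these are evaluated by rational TC⁰ approximations as in Chiang (2025) and Merrill et al. (2026a). Adding them to the hypothesis class preserves both theorems, provided a bounded regularizer still allows only finitely many tasks.

### 3.4 Exact Circuit Classes

For $\mathcal L\subseteq\Sigma^+$ and a new symbol $\#$, put $\mathcal L_\alpha=\{w\#^{\lceil|w|^\alpha\rceil}:w\in\mathcal L\}$.

**Theorem 3.** *The following hold for both LRNNs and Hybrid models.*

1. *Models of rank $0$ generalize on $f$ if and only if $f\in$ TC⁰.*
2. *TC⁰ ⊆ Z-RASP ⊆ TC⁰[IMP].*
3. *Let $r\ge1$ and let $\alpha>0$ be rational. Models of rank at most $r$ generalize on $\mathcal L_\alpha$ if and only if $\mathcal L\in$ TC⁰[IMP]. This includes every $\mathcal L\in$ PNC¹.*

*Proof.* Proposition 1, applied to the initial streams, gives TC⁰ ⊆ Z-RASP₁. Conversely, pointwise operations are in TC⁰ by (F2). So is a scalar scan, because
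$$s(t)=\sum_{j\le t}b(j)\prod_{j<i\le t}M(i).$$
A general scan can be read off the prefix products of the matrices $\begin{pmatrix}M(t)&b(t)\\0&1\end{pmatrix}$. With Theorems 1 and 2, this proves (1) and (2). Part (3) is proved in Appendix A.5. ∎

**Corollary 1.** *R-RASP ⊊ Z-RASP. Even diagonal LRNNs generalize on next-token prediction for unrestricted copying, addition and multiplication in their standard serializations.*

*Proof.* The monoid prefix product of R-RASP is a scan on one-hot vectors. Its other operations are covered by Proposition 1. An R-RASP program can be evaluated from left to right with $O(\log n)$ bits, so it cannot recognize $\{u\#u\}$, which is in TC⁰. The three named tasks are in TC⁰ by (F2). ∎

This contradicts Theorem 3 of the source paper, which excludes tasks of linear communication complexity. The argument there bounds the number of state coordinates, which does not bound the number of bits in them.

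A counterexample needs neither rounding nor normalization. On input $u\#v$ with $u,v\in\{1,2\}^*$, run $s\leftarrow2s+w_t$ over $u$ in one head and over $v$ in another. The two results agree exactly when $u=v$.

## 4 Discussion

**Related Work:** The learner and the finite-hypothesis argument for (1)⇒(2) come from Huang et al. (2025) and the source paper. Merrill et al. (2026a) place rational LRNNs without output rounding in PNC¹. They also show that DPLR models simulate weighted automata and solve PNC¹-complete problems. Solving a complete problem does not yield the whole class, since the model must also compute the reduction. With polynomial padding, Transformers capture TC⁰ (Merrill & Sabharwal, 2025) and Hybrids capture all of NC¹ (Merrill et al., 2026b). Theorem 3 reaches TC⁰ with no padding and PNC¹ with sublinear padding, both without attention, at the cost of polynomially long activations. Separations of Hybrids from LRNNs through recall, as in Merrill et al. (2026b), rely on a state with few bits and do not conflict with Theorem 2.

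Several of our tools have earlier sources:

- Volkov (2016) generates TC⁰ by arithmetic on packed truth tables. His basis includes bitwise AND, which is not an LRNN operation, so Appendix A.1 is self-contained.
- Polynomial evaluation by integer division is due to Mansour, Schieber and Tiwari, and to Bshouty (see Lürwer-Brüggemeier & Ziegler, 2007).
- Lemma 3 uses the convexity idea of Behrend (1946).
- Lemmas 4 and 6 use modulus amplification, as in the work of Toda, Yao, and Beigel & Tarui (1994).
- The delayed blocks of Lemma 5 follow Peng et al. (2025) and Merrill et al. (2026a).
- Lemma 8 uses the gap argument of Cucker et al. (1999).

**Limitations & Future Work:** Our results concern the idealized learner on finite alphabets, and give no bound on $N_0$. The constructions use expanding transitions and exact arithmetic, so they do not transfer to stable gates or floating point. The source paper's experiments find that trained models fail on copying, addition and multiplication. By Corollary 1, explaining those failures requires a further assumption on precision, stability or optimization.

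Finally, an appendix of the source paper also rounds the exponentials inside attention. Our positive results hold under that convention too, but we prove the converses for Hybrids only with exact exponentials.

## 5 Conclusion

Idealized length generalization in LRNNs and Hybrid models has a single exact description, Z-RASP. It extends the R-RASP guarantee to all of uniform TC⁰. Under exact arithmetic, neither attention nor rank above one enlarges the class.

## A Main Proofs

### A.1 Computing on the History

This subsection introduces only scalar scans. By induction on programs, each stream satisfies $|X(t)|<2^{(t+1)^c}$ for some constant $c$.

The position $t$ is a stream. So is $\prod_{s\le t}X(s)$, using $M=X$ and $b=[t\le1]X$. For a Boolean stream $P$, the scan with $M=1-P$ and $b=PX$ *holds* the value that $X$ had when $P$ was last true. Holding at odd and at even times gives the *delayed* stream $X(t-1)$.

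Let $e=e(t)$ be the largest power of two not exceeding $t$, and put $N=2e$. Then $t<N\le2t$. A *base* is a number $2^{N^c}$, for a constant integer $c\ge0$. Every stream is bounded by a base.

**Lemma 1 (Clocks).** *If $g$ is an integer polynomial with $g(t,e(t))\ge0$ for all $t$, then $2^{g(t,e)}$ is a stream. For any bases $Y,U$, so is*
$$\Gamma(Y,U)=\sum_{i\in[N]}Y^iU^{i^2}.$$

*Proof.* By multiplication and exact division, it suffices to treat monomials $g$. Inductively, $2^{t^a}$ is the prefix product of $2^{t^a-(t-1)^a}$, whose exponent has lower degree. The stream $I(t)=[t\text{ divides }2^t]$ marks the powers of two. Holding at these times gives $e$ and $2^{e^b}$. Then $X=2^{t^ae^b}$ follows by induction on $a$ from
$$X(t)=(1-I(t))\,2^{(t^a-(t-1)^a)e^b}X(t-1)+I(t)\,2^{t^{a+b}}.$$

For $\Gamma$, write $Y^iU^{i^2}=2^{g(i,N)}$ and set
$$R(t)=(1-I(t))R(t-1)+\sum_{\delta=0}^32^{g(4(t-e)+\delta,\;4e)}.$$
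At $t=2e-1$ this is the required sum for $N=4e$, which is the next value of $N$. So delay $R$ and hold it at powers of two. The value at $t=1$ is a constant and is supplied separately. ∎

We now consider integer polynomials that may depend on the input prefix. They have a fixed number of variables, degree at most $N^d$, and coefficient $\ell_1$-norm at most $2^{N^d}$, for some constant $d$. All operations below preserve bounds of this form.

Call such an $F$ *evaluable* if $F(y_1,\dots,y_k)$ is a stream whenever the $y_i$ are. Evaluable polynomials are closed under sums, products and substitution. For a tuple $U$ of variables, define the *pairing*
$$\Big\langle\sum_jF_jU^j,\ \sum_jG_jU^j\Big\rangle_U=\sum_jF_jG_j,$$
where $F_j$ and $G_j$ are polynomials in the other variables.

**Lemma 2 (Evaluation).** *A polynomial is evaluable if its value at every tuple of bases is a stream. In particular, $\Gamma$ and $Y^{N^c}$ are evaluable. Pairings of evaluable polynomials are evaluable.*

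*Proof.* If $v\equiv V\pmod m$ and $|v|<m/2$, then
$$v=V-m\lfloor(2V+m)/2m\rfloor.\tag{1}$$
Replace bases by arbitrary streams, one variable at a time. With the other arguments fixed, $F(y)\equiv F(Z)\pmod{Z-y}$. For a large enough base $Z$, (1) recovers $F(y)$. Lemma 1 now gives the two examples.

Let $D=N^d$ bound the degrees of $F$ and $G$. Their pairing is the coefficient of $\prod_lU_l^D$ in
$$F\cdot\Big(\prod_lU_l^D\Big)G(1/U_1,1/U_2,\dots).$$
So it suffices to handle reversal and coefficient extraction in one variable.

For reversal at a base $y$, note that $y^D$ is a base and
$$y^DG(1/y)\equiv y^DG(Z)\pmod{yZ-1}.$$
Apply (1) with a large base $Z$.

For extraction, substitute streams for the other variables to obtain $F=\sum_jf_jU^j$. Take a base $Z>2\sum_j|f_j|$. The integer nearest to $F(Z)/Z^D$ is $\sum_{j\ge D}f_jZ^{j-D}$, which is congruent to $f_D$ modulo $Z$. Apply (1) again. ∎

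An integer array $(a_i)_{i\in[N]^k}$ is *packed* if $A(Y)=\sum_ia_iY^i$ is evaluable, where $Y^i=\prod_lY_l^{i_l}$.

**Lemma 3 (Circuits).** *If a Boolean array is a TC⁰ function of $1^N$ and of finitely many packed Boolean arrays, then it is packed.*

*Proof.* Put $\Gamma_k(Y,U)=\prod_l\Gamma(Y_l,U)=\sum_iY^iU^{\|i\|^2}$. Packed arrays are closed under linear combinations with stream coefficients and under permutation of indices. In addition:

- $\Gamma(Y,1)$ packs the all-ones array, and multiplying by it adds a dummy index.
- $\langle\Gamma(Y(1+U),1),U\rangle_U$ packs the array $i\mapsto i$.
- Setting $Y_l=1$ sums over an index.
- $\langle A(YW),B(W)\rangle_W$ packs the entrywise product. Here $YW$ is taken coordinatewise.

*Powers.* Let $m=N^c$, and put
$$\hat A(Y,U)=\langle A(W),\Gamma_k(YW,U)\rangle_W=\sum_ia_iY^iU^{\|i\|^2}.$$
Suppose $j_1+\dots+j_m=mi$ and $\sum_u\|j_u\|^2=m\|i\|^2$. Then $\sum_u\|j_u-i\|^2=0$, so every $j_u$ equals $i$. Hence
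$$\big\langle\hat A^m,\ \Gamma_k(XY^m,U^m)\big\rangle_{Y,U}=\sum_ia_i^mX^i,$$
and $(a_i^m)$ is packed.

*Zero tests.* Suppose $a_i^2\le K=N^c$ for all $i$. Fix a tuple $Z$ of bases. Choose $d$ with $\sum_iZ^i\le2^{N^d}$, and put $m=KN^d$. If $a_i\ne0$, then $0\le(1-a_i^2/K)^m<2^{-N^d}$. Therefore
$$\sum_i[a_i=0]\,Z^i=\Big\lfloor K^{-m}\sum_i(K-a_i^2)^mZ^i\Big\rfloor .$$
The right side is a stream, so $([a_i=0])$ is packed by Lemma 2.

*Formulas.* Induct on the formula given by (F1). The atoms $x=y$, $x+y=z$ and $xy=z$ are zero tests. Order, and repeated variables in an input relation, are expressible using these atoms and $\exists$. Negation and conjunction are $1-a$ and $ab$. For a quantifier, let $C=\sum_x[\varphi]$. Then $\exists x\,\varphi$ is $1-[C=0]$. A majority of $x$ satisfy $\varphi$ exactly when $2C-N-1-z=0$ for some $z\in[N]$. ∎

Identify tuples in $[N]^k$ with integers below $N^k$. If the bits of a nonnegative integer form a packed array, substituting $Y_l=2^{N^{l-1}}$ shows that the integer is a stream. For a polynomial in $X$, use a second tuple of indices for the degree and substitute $X^{N^{l-1}}$. Signs are handled by taking differences. This gives:

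$(\ast)$ *Integers computable from $1^N$ in TC⁰ are streams. Univariate integer polynomials computable from $1^N$ in TC⁰ are evaluable.*

**Lemma 4 (Residues).** *For every stream $x$ and constant $k$, the array $[\ell\text{ is prime and }u=x\bmod\ell]$, indexed by $\ell,u<N^k$, is packed.*

*Proof.* Let $\ell$ range over the primes below $N^k$, and $u$ over $[\ell]$. At a fixed tuple of bases, the value to compute is
$$V=\sum_\ell z_{\ell,\,x\bmod\ell},$$
where the $z_{\ell,u}$ are positive integers computable from $1^N$ in TC⁰. Choose a base $W>\sum_{\ell,u}z_{\ell,u}$, and $K=N^c$ with $2^K>WN^k$. Put
$$E_{\ell,u}(X)=\big(1-(X-u)^{(\ell-1)K}\big)^K.$$
By Fermat's little theorem, $E_{\ell,u}(x)\equiv[u=x\bmod\ell]\pmod{\ell^K}$. Define
$$Q=\prod_\ell\ell^K,\qquad c_{\ell,u}=\Big\lceil\frac{\ell^Kz_{\ell,u}}W\Big\rceil,\qquad G(X)=\sum_{\ell,u}c_{\ell,u}\frac Q{\ell^K}E_{\ell,u}(X).$$
By (F2) and $(\ast)$, $Q$ and $G(x)$ are streams.

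Let $\theta=\sum_\ell c_{\ell,\,x\bmod\ell}/\ell^K$. Then $G(x)\equiv Q\theta\pmod Q$, and
$$\frac VW\le\theta\le\frac VW+\frac{N^k}{2^K}<\frac{V+1}W\le1 .$$
Hence $V=\lfloor W\,(G(x)\bmod Q)/Q\rfloor$ is a stream, and Lemma 2 applies. ∎

**Proof of Proposition 1.** Choose $c$ with $|X_i(t)|<B(t)=2^{(t+1)^c}$ for all $i$. The scan
$$x_i(t)=2B(t)\,x_i(t-1)+X_i(t)+B(t)$$
concatenates the values of $X_i$ in binary fields of known widths. So the history is a TC⁰ function of $t$ and the nonnegative integers $x_i(t)$.

By Chebyshev's bound, for some constant $k$ the product of the primes below $N^k$ exceeds $t$ and every $x_i(t)$. Lemma 4 packs the residues of these integers. By (F2), the bits of the positive and negative parts of $F$ are TC⁰ functions of those residues. Lemma 3 packs these bits, so the value of $F$ is a stream. ∎

### A.2 From Programs to LRNNs

**Lemma 5.** *Every task in Z-RASP is computed by a model in $\Theta^R_1$. Every task in Z-RASP₁ is computed by a model in $\Theta^R_0$.*

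*Proof.* Give each intermediate value a fresh residual coordinate and its own layer, with one head. The embedding supplies the initial streams. MLPs compute linear combinations, and also
$$[X\le Y]=\mathrm{ReLU}(Y-X+1)-\mathrm{ReLU}(Y-X).$$
In each head, let $v_t$ be the unit vector of the fresh coordinate. Taking $(D_t,k_t,q_t)=(0,X,Y)$ gives $XY$. Taking $(M,b,1)$ gives a scalar scan. Rounding leaves these integers unchanged.

*Division.* Given integers $a$ and $b\ge1$, put $K=a^2+1$. Use $D_t=0$, $k_t=(aK,0)^\top$, and the normalization of the query $(1,2^pbK)^\top$. The unrounded output $y$ satisfies
$$2^py=\frac ab\big(1+(2^pbK)^{-2}\big)^{-1/2},\qquad\Big|2^py-\frac ab\Big|\le\frac{|a|}{2K^2}<\frac12 .$$
So $z=2^p\mathrm{rd}(y)$ is $\lfloor a/b\rfloor$ or $\lfloor a/b\rfloor+1$, and $\lfloor a/b\rfloor=z-[zb>a]$. Using the indicators of the labels as logits completes the case of Z-RASP₁.

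*Scans of dimension $k$.* Cut time into blocks of length $2k$, and use a state $(x,y)\in\mathbb Z^{2k}$. Let $s\mapsto\bar Ms+\bar b$ be the composition of the previous block's updates. In the first block, take the zero map.

In the first $k$ steps of a block, set $y_i\leftarrow(\bar Mx+\bar b)_i$ for $i=1,\dots,k$. In the last $k$ steps, set $x_i\leftarrow y_i$. Each step overwrites one coordinate, so its matrix has the form $(I-e_je_j^\top)+e_ju^\top$. This is diagonal plus rank one.

The coefficients involve only $2k$ earlier updates, so Proposition 1 supplies them using scalar scans. One copy of the head per coordinate reads out $x$. At the end of block $j$ we have $x=s(2k(j-1))$. Thus $s(t)$ follows from an earlier read-out, or from $s(0)=0$, by fewer than $4k$ updates. Proposition 1 performs these as well. ∎

### A.3 From Hybrid Models to Programs

We first show that one scan can carry polynomially many temporary recurrences, which we call *lanes*.

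**Lemma 6 (Lanes).** *Suppose a stream lists, at each time $t$, the active lanes $j$, with integer data $M_j(t),b_j(t)$ of fixed dimension $k$ and bounds $K_j$. Assume that:*

- *$j$ and $K_j$ are polynomially bounded in $t$;*
- *each lane is active on an interval of times, during which $K_j$ is constant;*
- *its state $s_j$, started from zero and updated by $s_j\leftarrow M_js_j+b_j$, has entries of absolute value below $2^{K_j-1}$.*

*Then the list of active states is a stream. Its program adds one scan of dimension $k$, and all other added scans are scalar.*

*Proof.* Replace $M_j$ by $0$ at the lane's first step. Let $\ell_j$ be the $j$th prime. At time $t$, let $K$ be the largest active $K_j$, and let $P_j$ be the product of the primes of the other active lanes. The integer
$$\varepsilon_j=1-\big(1-P_j^{(\ell_j-1)K}\big)^K$$
is $1$ modulo $\ell_j^K$, and $0$ modulo $\ell_i^K$ for every other active $i$.

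By Proposition 1, $M=\sum_j\varepsilon_jM_j$ and $b=\sum_j\varepsilon_jb_j$ are streams. Their scan satisfies $s(t)\equiv s_j(t)\pmod{\ell_j^{K_j}}$ while lane $j$ is active. This holds at the first step because $M_j=0$, and afterwards by induction. Formula (1) and Proposition 1 recover all the $s_j(t)$. ∎

A *layered model* transforms the coded input by a fixed number of steps on sequences $x_1,\dots,x_n$ of integer vectors. Each step has one of two types:

- (a) Replace each $x_t$ by $F(1^n,x_1,\dots,x_t)$, for a TC⁰ function $F$.
- (b) Append to $x_t$ the state of a fixed-dimensional scan whose coefficients are coordinates of $x_t$.

The prediction is a coordinate of the final $x_n$. By induction, all values have bit length polynomial in $n$.

**Lemma 7 (Removing the Total Length).** *Every task computed by a layered model is in Z-RASP. If the model's scans are scalar, the task is in Z-RASP₁.*

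*Proof.* Write $x_s^{(n)}$ for the value at position $s$ when the total length is $n$. It depends only on $n$ and $w_1\cdots w_s$. We show by induction on the steps that, for every constant integer $C\ge1$, the table
$$T_C(t)=\big(x_s^{(n)}:\ s\le t,\ s\le n\le Ct\big)$$
is a stream. The prediction can then be read from $x_t^{(t)}$. Proposition 1 handles the input and steps of type (a).

Consider a step of type (b), and fix $C$. Give each length $n$ a lane. With $\tau=\lfloor n/(2C)\rfloor$, this lane is active for $\tau<t\le n$. At time $t$ it holds the scan's state for length $n$ at position
$$\pi(t)=\min\{2(t-\tau),\,t\}.$$
We have $\pi(\tau)=0$, and $\pi$ increases by one or two at each step. So each lane update composes at most two of the original updates.

An active lane has $t\le n<2Ct$. Its coefficients therefore appear in the table $T_{2C}(t)$ of the preceding step. Lemma 6 applies with $K_n=(n+1)^c$, for a suitable constant $c$.

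Now let $n\le Ct$ and $t'=\min(t,n)$. Then $t'\ge n/C\ge2\tau$, so $\pi(t')=t'$. Every position $s\le t'$ has thus been visited by the lane, or lies one step after a visited position or after position $0$. Proposition 1 assembles the new $T_C(t)$ from the lanes' history, applying at most one further update per entry. ∎

**Lemma 8.** *Every model in $\Theta^H_r$ is simulated exactly by a layered model. If $r=0$, the scans are scalar.*

*Proof.* Parameters and head outputs have bounded dyadic denominators. So all residual activations and attention scores lie in $2^{-\rho}\mathbb Z$ for some constant $\rho$, and can be stored as integers. MLPs and the prediction are steps of type (a).

*Recurrent heads.* Write the update as $S_t=A_tS_{t-1}+B_t$. Let $\delta_t$ be a common denominator of $A_t$ and $B_t$, and put $\Delta_t=\delta_1\cdots\delta_t$. Then
$$\Delta_tS_t=(\delta_tA_t)(\Delta_{t-1}S_{t-1})+\Delta_tB_t .$$
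This is an integer scan for each column, or for each entry if $r=0$. An output coordinate is $\mathrm{rd}(a/\sqrt b)$ for rationals $a$ and $b>0$. It is computed in TC⁰ by approximating with (F3), then comparing signs and squares.

*Attention heads.* The case $n=1$ is trivial, so let $n\ge2$ and $\xi=n^{1/2^\rho}$. Before rounding, an output coordinate is
$$y=\sum_j\xi^{b_j}v_j\Big/\sum_j\xi^{b_j},$$
where the $b_j$ are integers written in binary. Shift them so that the largest is $0$.

An error of at most $\eta\le1/(2t)$ in each weight changes $y$ by at most $4t\eta\max_j|v_j|$. Weights with $b_j<-2^\rho\log_2(1/\eta)$ may be dropped. The rest can be approximated by (F2) and (F3). So $y$ can be found to within $2^{-p-2}$ in TC⁰.

It remains to compare $y$ with a dyadic rounding threshold $\theta$. After clearing denominators and shifting exponents, the comparison is given by the sign of
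$$P(\xi)\ \propto\ \sum_j(v_j-\theta)\xi^{b_j}.$$
Here $P$ is an integer polynomial with polynomially many terms and binary exponents.

Write $P(X)=E(X^2)+XO(X^2)$. The signs of $E$, $O$ and $E^2-XO^2$ at $\xi^2$ determine the sign of $P(\xi)$. Repeating this $\rho$ times leaves $3^\rho$ polynomials, each with polynomially many terms. Their signs are needed at the integer $n$.

For one such nonzero polynomial, let $h$ be the sum of the absolute values of its coefficients. Sort its exponents, and cut the list at every gap greater than $\log_2h$. A block with least exponent $u$ has value $n^u$ times an integer of polynomial length, computable by (F2). If that integer is nonzero, the block has absolute value at least $n^u$. This exceeds the absolute value of all lower blocks together. So the highest nonzero block gives the sign, and the value is zero if there is no such block.

Attention is therefore a step of type (a). ∎

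### A.4 Bounded Regularizers

**Lemma 9.** *For each $C$, the LRNNs and Hybrid models with $\mathfrak R\le C$ compute finitely many tasks.*

*Proof.* We have $L,H,p\le C$, so each nonzero parameter has magnitude at least $2^{-C}$. An LRNN therefore has at most $C^24^C$ nonzero parameters, each from a finite set. A residual coordinate, hidden unit, state row or rank index that no nonzero parameter touches cannot affect the prediction. Up to renaming the remaining indices, there are finitely many descriptions. This count includes their assignment to heads and the normalization choices.

In a Hybrid model, $\|V\|_F\le\sqrt{\operatorname{rank}V}\,\|V\|_{op}$. Since $\Sigma$ and $\Lambda$ are fixed, the embedding and unembedding also have bounded Frobenius norm. So the same argument covers all parameters except $K$ and $Q$, and only boundedly many residual coordinates can be nonzero. Only the restriction of $K^\top Q$ to these coordinates matters. Its entries lie in the finite set $4^{-p}\mathbb Z\cap[-C,C]$. ∎

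### A.5 Pause Tokens

**Proof of Theorem 3(3).** By Theorems 1 and 2, we must show that $\mathcal L_\alpha\in$ Z-RASP if and only if $\mathcal L\in$ TC⁰[IMP]. The forward implication follows from part (2), because appending the pause tokens is a TC⁰ map.

Conversely, let $\mathcal L\in$ TC⁰[IMP]. Put $n=|w|$ and $h=\lfloor n^{\alpha/2}\rfloor$. For some constant $d$ and all large $n$, every matrix list in the computation has length at most $h^d$. Pad these lists with identity matrices and multiply in groups of $h$. The computation then has a constant number $R$ of rounds, separated by TC⁰ maps. Each round multiplies polynomially many lists of length $h$.

The program knows $n$ once the first pause token arrives. It performs round $i$ at times
$$n+(i-1)h+1,\ \dots,\ n+ih,$$
using a separate application of Lemma 6. Each column of each required product gets one lane. The lane loads the corresponding column of the last matrix, then applies the other matrices from right to left. A fixed polynomial in $n$ bounds all bit lengths. Proposition 1 computes each round's data from the stored results of the previous round.

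For large $n$ we have $Rh\le\lceil n^\alpha\rceil$, so the answer is ready by the last token. A final use of Proposition 1 reads it, checks the input format, and handles the finitely many short words $w$. Hence $\mathcal L_\alpha\in$ Z-RASP. The claim about PNC¹ follows from (F4). ∎
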